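# Noise-contrastive Estimation with Adaptive Noise at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-contrastive estimation may need exponentially many observations when the noise is far from the data. We show that letting the noise follow the current estimate removes this cost in every well-specified exponential family, conditional ones included. Our procedure draws one noise point per observation and never evaluates a normalizing constant. With $d$ parameters and logits of range $B$, its cumulative squared Hellinger error after $T$ rounds is $O(d\log(1+BT/d))$, with no assumption on the Fisher information. Its running time is nearly linear in $dT$, plus a polynomial in $d$ and $\log(BT)$. The rate is minimax optimal even among estimators that know the normalizing constants.

## 1 Introduction

Fitting a model without computing its normalizing constant has occupied statisticians at least since Besag (1975). Two standard tools for this task are contrastive divergence (Hinton, 2002) and noise-contrastive estimation, or NCE (Gutmann and Hyvärinen, 2010). In this paper, a learner receives observations $X_1,X_2,\dots$ one at a time. Given the past, $X_t$ has the density $p_{t,\theta^*}$ with respect to a measure $\mu_t$, where

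$$p_{t,\theta}(x)=\exp\{\theta^\top\psi_t(x)-\Lambda_t(\theta)\},\qquad\theta\in\Theta.$$

Here $\Theta\subset\mathbb R^d$ is a convex body, $\theta^*\in\Theta$ is unknown, and $\Lambda_t$ is finite on $\Theta$ but cannot be evaluated. The pair $(\mu_t,\psi_t)$ may change arbitrarily with $t$, which covers conditional models with adversarial covariates. If it stays fixed, the observations are i.i.d. Before each round the learner outputs an estimate $\theta_t$, and it wants $p_{t,\theta_t}$ to be close to $p_{t,\theta^*}$.

NCE trains a classifier to separate the data from artificial noise, and its accuracy hinges on the choice of this noise. When the two distributions barely overlap, classification is easy and reveals little. Rhodes et al. (2020) call this the density chasm. Liu et al. (2022) show that it makes the objective exponentially flat already for a Gaussian mean. Lee et al. (2023) show that Gaussian noise with the correct mean and covariance can cause an error exponential in the dimension. The positive results concern asymptotically optimal noise, which depends on the unknown truth (Chehab et al., 2022), the asymptotic error of annealing for normalizing constants (Chehab et al., 2023), and fixed noise under boundedness and curvature conditions (Ryu et al., 2025).

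A natural remedy, mentioned already by Gutmann and Hyvärinen (2010), is to use a fitted model as the noise. Variants of it are common (Goodfellow, 2014; Gao et al., 2020; Chen et al., 2024; Olmin et al., 2024), but their analyses describe expected gradients and population optima. The closest finite-sample results are those of Jiang et al. (2018) and Glaser et al. (2024) for contrastive divergence. The latter attains the parametric rate. Both papers need the Fisher information to be bounded below on the whole parameter set, their constants depend on this bound, and they require sufficiently many Markov chain steps per observation. To our knowledge, it has remained open whether adaptive noise closes the density chasm in general, and at what price.

Likelihood methods do not answer this question. Without curvature, the standard guarantee for stochastic gradient ascent decays as $T^{-1/2}$ and is polynomial in the scale of the parameters and features. Bayesian mixtures depend on this scale only logarithmically (Foster et al., 2018), but they evaluate the likelihood. Recovering it from samples is expensive: in the worst case, estimating a ratio of normalizing constants takes a number of draws linear in the log-ratio (Kolmogorov, 2018).

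Our method rests on the following observation. Draw $Y_t$ from $p_{t,\theta_t}$ and put

$$Z_t=\psi_t(X_t)-\psi_t(Y_t).$$

The log-odds of the true order of $(X_t,Y_t)$ against the swapped order equal $(\theta^*-\theta_t)^\top Z_t$. Each pair is therefore a noisy vote on which side of a hyperplane through $\theta_t$ contains $\theta^*$. Across a chasm, the vote says almost nothing about the value of the logit, but it gives the sign reliably, and a cutting plane method needs only the sign. Near the truth, votes are weak and must be pooled. We handle both regimes by adding up clipped votes until their sum is large relative to the current uncertainty, and then making one soft cut.

Several ingredients are known. Classifying the order of a pair is due to Ceylan and Gutmann (2018) and Ma and Collins (2018), and Yair and Michaeli (2021) connected it with reversible chains. Cuts through an approximate centroid are used by Bertsimas and Vempala (2004), and cutting planes are applied to learning from noiseless optimal actions by Gollapudi et al. (2021). Soft cuts in one dimension go back to Horstein (1963). We split the analysis into a regret bound for a contrastive loss and a deviation bound for one ideal discriminator. Puchkin et al. (2022) use this split for change point detection, with constants exponential in the range of the logits.

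**Contribution.** We construct a contrastive procedure (Algorithm 2.4) whose cumulative squared Hellinger error is $O(d\log(1+BT/d))$ in every exponential family with logits of range $B$ (Theorem 3.2). The same quantity bounds the number of times it changes the noise. A draw from the model can be replaced by one step of a reversible chain with spectral gap $\gamma$, at the price of a factor $1/\gamma$. Theorem 3.5 shows that the rate is optimal, that the factor $1/\gamma$ is necessary, and that non-adaptive noise from the model pays $B$ in place of $\log B$.

**Organization of the paper.** Section 2 presents the algorithm, Section 3 states the upper and lower bounds, and Section 4 gives examples. The proofs are in the appendices.

**Notation.** The squared Hellinger distance is $h^2(p,q)=1-\int\sqrt{pq}$, and we abbreviate $h_t^2=h^2(p_{t,\theta^*},p_{t,\theta_t})$. We write $\|v\|_S=(v^\top Sv)^{1/2}$ and $\sigma(a)=1/(1+e^{-a})$. The letters $c$ and $C$ denote positive absolute constants. Finally,

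$$w(z)=\max_{\theta,\theta'\in\Theta}(\theta-\theta')^\top z,\qquad W_T=\sum_{t=1}^Tw(Z_t).$$

The logits have range $B$ if $w(Z_t)\le B$ for all $t$, in which case $W_T\le BT$.

## 2 Algorithm description

We first explain what one pair $(X_t,Y_t)$ tells the learner. We then recall the facts about log-concave densities that we need and state the procedure.

### 2.1 Contrasting the data with the current model

Let $q$ be a density with respect to $\mu$. A Markov kernel $K$ is reversible for $q$ if the measure $Q(dx,dy)=q(x)\mu(dx)K(x,dy)$ is symmetric. Its Dirichlet form is

$$\mathcal E(f)=\frac12\int\big(f(x)-f(y)\big)^2\,dQ.$$

The kernel has spectral gap at least $\gamma\in(0,1]$ if $\mathcal E(f)\ge\gamma\operatorname{Var}_q(f)$ for all $f\in L_2(q)$. An independent draw from $q$ is a reversible kernel with $\gamma=1$.

On round $t$, the environment chooses $\mu_t$, $\psi_t$ and kernels $K_{t,\theta}$ reversible for $p_{t,\theta}$. Its choice may depend on $\theta^*$ and on the past. The learner receives $X_t\sim p_{t,\theta^*}$ and draws one noise point $Y_t\sim K_{t,\theta_t}(X_t,\cdot)$. The next lemma contains everything we use about this pair.

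**Lemma 2.1.** *Let $p,q$ be positive densities, let $r=p/q$, and let $K$ be reversible for $q$. Draw $X\sim p$ and $Y\sim K(X,\cdot)$, and put $m=\log r(X)-\log r(Y)$. Let $\kappa=\kappa(X,Y)\in(0,1]$ be a symmetric function of the pair, and let $I=\mathbb 1\{\kappa<1\}$. Then, for $a\in\{1/4,3/4\}$,*

$$\mathbb E\,e^{-a\kappa m}\le1,\qquad\mathbb E\,2^{-I}e^{-a\kappa m}\le1-\tfrac12\mathcal E(\sqrt r).$$

*If $K$ has spectral gap at least $\gamma$, then $\mathcal E(\sqrt r)\ge\gamma h^2(p,q)$.*

The last step passes from a local discrepancy to a global one through a functional inequality, as in the analysis of score matching by Koehler et al. (2023).

On round $t$, we apply the lemma to $p=p_{t,\theta^*}$ and $q=p_{t,\theta_t}$, and we denote $\mathcal E(\sqrt r)$ by $\mathcal E_t$. The normalizing constants cancel, so $m=(\theta^*-\theta_t)^\top Z_t$. Mixing the two exponents gives our loss,

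$$\ell(x)=\log\frac{e^{-x/4}+e^{-3x/4}}2=-\frac x2+\log\cosh\frac x4.\tag{1}$$

It is convex and 1-Lipschitz, and $\ell(0)=0$. It equals the centered logistic loss $\log\big((1+e^{-x/2})/2\big)$ minus $x/4$. Because of this linear term, the loss keeps decreasing at large margins, so a single cut can account for a long run of informative observations.

### 2.2 Log-concave densities

A nonzero linear functional of a log-concave random vector has a log-concave density. In one dimension, the following bounds hold.

**Lemma 2.2** (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). *Let $\xi$ be a real random variable with a log-concave density and variance $\tau^2$. Then its density is at most $1/\tau$, and $\mathbb P(|\xi-\mathbb E\xi|>u\tau)\le e^{1-u}$ for all $u\ge0$.*

Fix $\lambda=10^{-4}$. For a convex function $F$, let $\pi_F$ be the density on $\Theta$ proportional to $e^{-\lambda F}$, with mean $\bar\theta$ and covariance $\Sigma$. We call a pair $(\vartheta,S)$ *accurate* for $F$ if

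$$|v^\top(\vartheta-\bar\theta)|\le\lambda\|v\|_\Sigma\ \text{ for all }v\in\mathbb R^d,\qquad\tfrac12S\preceq\Sigma\preceq2S.\tag{2}$$

For running times, we count real arithmetic operations and oracle calls. We assume that $\Theta$ is given by a membership oracle and lies between two known concentric balls whose radii have ratio $R$.

**Lemma 2.3.** *Let $F$ be convex with $\max_\Theta F-\min_\Theta F\le W$, and let $\beta\in(0,1)$. There is a randomized routine $\mathcal M(F,\beta)$ that returns $\vartheta\in\Theta$ and $S\succeq0$ which are accurate for $F$ with probability at least $1-\beta$. Its number of operations and evaluations of $F$ is polynomial in $d$, $\log R$, $\log(2+W)$ and $\log(1/\beta)$.*

### 2.3 The algorithm

The rounds are grouped into epochs, and the noise parameter is constant within an epoch.

> **Algorithm 2.4** (self-contrastive online estimation).
>
> **Input:** a convex body $\Theta$ and $\delta\in(0,1)$.
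>
> **Initialization:** $F=0$, $b=0$, $k=1$, and $(\vartheta,S)=\mathcal M(0,\delta/8)$.
>
> **For** $t=1,2,\dots$:
>
> 1. Output $\theta_t=\vartheta$. Receive $X_t$, draw $Y_t$, and compute $Z_t$.
> 2. Put $\kappa_t=2/\max\{2,\|Z_t\|_S\}$ and update $b\leftarrow b+\kappa_tZ_t$.
> 3. If $\|b\|_S\ge1$, close the epoch: add the function $\theta\mapsto\ell\big(b^\top(\theta-\vartheta)\big)$ to $F$, and then set $b\leftarrow0$, $k\leftarrow k+1$, and $(\vartheta,S)\leftarrow\mathcal M\big(F,\delta/(8k^2)\big)$.

We also allow an epoch to be closed, by any rule based on the past and on internal randomness, when $1/2\le\|b\|_S<1$. This freedom is used only in Remark 3.4.

Each round starts with $\|b\|_S<1$. Moreover, $\|\kappa_tZ_t\|_S\le2$, with equality if $\kappa_t<1$. The triangle inequality gives two properties:

- **(P1)** When an epoch is closed, $1/2\le\|b\|_S\le3$.
- **(P2)** Every round with $\kappa_t<1$ closes an epoch.

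A round that does not close an epoch costs $O(d^2)$ operations. We show next that the other rounds are rare.

## 3 Theoretical properties

Let $N_T$ be the number of epochs closed during the first $T$ rounds. With $F$, $b$ and $\vartheta$ taken at the end of round $T$, define

$$F_T(\theta)=F(\theta)+\ell\big(b^\top(\theta-\vartheta)\big),\qquad F_0=0.$$

This is the total loss of $\theta$, including the unfinished epoch. The learner's own loss in each epoch is $\ell(0)=0$, so $-F_T(\theta)$ is its regret against $\theta$. Our first result is deterministic, and it controls the regret and the number of epochs together.

**Theorem 3.1.** *Suppose that every call of $\mathcal M$ returns an accurate pair. Then, for any vectors $Z_1,Z_2,\dots$, any $T$ and any $\theta\in\Theta$,*

$$\frac{\lambda^2}2N_T-\lambda F_T(\theta)\le2d\log\Big(1+\frac{W_T}d\Big)+\log2.$$

The proof is in Appendix B. It does not use exp-concavity of the loss, which deteriorates exponentially with the range of the logits. By (P1), every cut has constant width under $\pi_F$, so curvature near zero is enough.

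Combining this bound with Lemma 2.1 gives the main result.

**Theorem 3.2.** *Let $L_T=d\log(1+W_T/d)+\log(2/\delta)$. With probability at least $1-\delta$, Algorithm 2.4 satisfies the following for all $T$ simultaneously.*

- *We have $\sum_{t\le T}\mathcal E_t\le CL_T$. In particular, if the kernels $K_{t,\theta_t}$ have spectral gap at least $\gamma$, then*
$$\sum_{t=1}^Th^2(p_{t,\theta^*},p_{t,\theta_t})\le\frac{CL_T}\gamma.$$
- *The noise parameter changes at most $N_T\le CL_T$ times.*
- *Apart from drawing the noise and computing features, the first $T$ rounds take $O(d^2T)+\operatorname{poly}(d,L_T,\log R)$ operations. Between rounds, the algorithm stores $O(d^2+dL_T)$ numbers.*

The proof is in Appendix C. The features need not be bounded, and the algorithm does not need to know $B$, $\gamma$ or $T$.

**Remark 3.3.** Suppose that the observations are i.i.d. and $\mathbb Ew(Z_t)\le B$ for all $t$. Take $\delta=1/(2T)$ and draw $\widehat\theta$ uniformly from $\theta_1,\dots,\theta_T$. Since $h^2\le1$, Theorem 3.2 and Jensen's inequality give

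$$\mathbb E\,h^2(p_{\theta^*},p_{\widehat\theta})\le C\,\frac{d\log(1+BT/d)+\log(2T)}{\gamma T}.$$

Exact sampling is not essential. If each of the $T$ noise points is drawn within total variation $\delta/T$ of its ideal law, a coupling adds at most $\delta$ to the failure probability.

**Remark 3.4.** If $T$ is known, the term $O(d^2T)$ can be reduced to $O(dT\log(2T/\delta))$. At the start of each epoch, draw an $n\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/n)$ entries, where $n=\lceil C\log(2T/\delta)\rceil$. Keep it hidden from the environment, and store $P=\Pi S^{1/2}$. If $\|P(b+Z_t)\|<3/4$, add $Z_t$ to $b$ and move on. Otherwise, perform step 2 exactly and close the epoch.

The vectors tested in an epoch are initial partial sums of the sequence that would be observed if $\vartheta$ never changed again. That sequence is independent of $\Pi$. We apply the Johnson–Lindenstrauss lemma (see Dasgupta and Gupta, 2003) and a union bound over at most $T^2$ vectors. With probability at least $1-\delta$, every tested vector satisfies $\frac34\|v\|_S\le\|Pv\|\le\frac54\|v\|_S$.

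On this event, a round that passes the test has $\|b\|_S<1$ both before and after the update, so $\kappa_t=1$. Any other round ends step 2 with $\|b\|_S\ge3/5$. The run thus coincides with a run of Algorithm 2.4 whose optional closings are decided by the test. Hence Theorem 3.2 holds up to round $T$ with probability at least $1-2\delta$.

We turn to lower bounds and consider three classes of procedures.

- An *informed* procedure sees $\mu_t$ and $\psi_t$ before choosing $\theta_t$ and has unlimited computing power. In particular, it knows $\Lambda_t$.
- A *black-box* procedure knows $\Theta$ and the features. On each round it outputs $\theta_t$, receives $X_t$, picks any noise parameter $\eta_t\in\Theta$, and observes $Y_t\sim K_{t,\eta_t}(X_t,\cdot)$. It has no other access to $\mu_t$. Algorithm 2.4 belongs to this class.
- A black-box procedure is *non-adaptive* if $\eta_t$ does not depend on earlier noise points. This covers a fixed noise parameter and any annealing schedule within the model that is set in advance.

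**Theorem 3.5.** *Let $d,T\ge1$, $B\ge16$ and $\gamma\in(0,1]$. For every procedure in one of these classes, there is an instance with logits of range $B$ and spectral gaps at least $\gamma$ on which*

$$\mathbb E\sum_{t=1}^Th_t^2\ge c\cdot\begin{cases}\min\{T,\ d\log(1+BT/d)\}&\text{if the procedure is informed},\\\min\{T,\ \gamma^{-1}d\log(1+\gamma BT/d)\}&\text{if it is black-box},\\\min\{T,\ \gamma^{-1}dB\}&\text{if it is non-adaptive}.\end{cases}$$

The proof is in Appendix D. The first line matches Theorem 3.2 with $\gamma=1$ and $\delta=1/(2T)$. Thus, up to a constant factor in the minimax error, one independent noise point per observation is as good as knowing all normalizing constants. The second line matches the upper bound for every $\gamma$, except for the factor $\gamma$ inside the logarithm. The third shows that adaptivity improves the dependence on $B$ exponentially.

These optimality claims concern the cumulative error in conditional models. For a single final estimate in a regular i.i.d. model, the bound of Remark 3.3 exceeds the parametric rate by a logarithmic factor. We have not tried to optimize the absolute constants, and those in the proofs are large.

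## 4 Examples

*Example 1: Gaussian mean.* Let $p_\theta=\mathcal N(\theta,I_d)$, let $\Theta$ be a ball of radius $\rho\ge1$, and use independent noise. With fixed noise at distance $\rho$ from the data, the curvature of the NCE objective at the optimum is $e^{-\Omega(\rho^2)}$ already for $d=1$ (Liu et al., 2022). For Algorithm 2.4, we have $\mathbb Ew(Z_t)\le2\rho(2\rho+\sqrt{2d})$, so Remark 3.3 gives the risk $O(d\log(2\rho T)/T)$.

*Example 2: tilting a generative model.* Let $\mu_t$ be the response distribution of a reference model for the $t$-th prompt. Suppose that $\|\psi_t\|\le G$, that $\Theta$ is a ball of radius $\rho$, and that the tilted models can be sampled. Then $B=4\rho G$, and the cumulative error is $O(d\log(1+\rho GT/d)+\log(2/\delta))$ for arbitrary prompts. The bound does not depend on the number of possible responses. It applies even if typical demonstrations have probability $e^{-\Omega(\rho G)}$ under the reference model.

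*Example 3: one Markov chain step.* Consider Ising models with $d$ couplings, and let $\Theta\subseteq[-J,J]^d$ be a convex body on which some reversible chain has spectral gap at least $\gamma$. Then $B=4Jd$. One transition started at each observation gives the cumulative error $O(\gamma^{-1}(d\log(1+JT)+\log(2/\delta)))$, although the chain is never run until it mixes.

## A Proofs of the results from Section 2

### A.1 Proof of Lemma 2.1

The pair $(X,Y)$ has the law $r(x)Q(dx,dy)$. For $s\in[0,1]$, put

$$H_s(x,y)=\tfrac12\big(r(x)^{1-s}r(y)^s+r(x)^sr(y)^{1-s}\big).$$

Since $Q$ and $\kappa$ are symmetric,

$$\mathbb E\,e^{-a\kappa m}=\int H_{a\kappa}\,dQ,\qquad\mathbb E\,2^{-I}e^{-a\kappa m}=\int2^{-I}H_{a\kappa}\,dQ.$$

Both marginals of $Q$ have density $q$, so $\int H_0\,dQ=1$. Expanding the square gives $\int(H_0-H_{1/2})\,dQ=\mathcal E(\sqrt r)$.

The map $s\mapsto H_s$ is convex and symmetric about $1/2$. Therefore $H_s\le H_0$ on $[0,1]$, which proves the first inequality. Where $I=0$, we have $a\kappa\in\{1/4,3/4\}$, and convexity gives $H_{a\kappa}\le(H_0+H_{1/2})/2$. Where $I=1$, we have $2^{-I}H_{a\kappa}\le H_0/2\le(H_0+H_{1/2})/2$. Integration proves the second inequality.

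Finally,

$$\operatorname{Var}_q(\sqrt r)=1-\Big(\int\sqrt{pq}\Big)^2\ge h^2(p,q),$$

and the last claim follows from the definition of the spectral gap. ∎

### A.2 Proof of Lemma 2.3

We use the rounding and sampling algorithms of Lovász and Vempala (2006, 2007) in the following form. One can draw a point of $\Theta$ within total variation $\varepsilon$ of $\pi_F$ at a cost polynomial in $d$, $\log R$, $\log(2+W)$ and $\log(1/\varepsilon)$. The quantity $W$ enters only through the logarithm of a ratio of radii, because $\pi_F$ is within a factor $e$ of its maximum on a copy of $\Theta$ scaled by $1/(1+W)$.

Take $n$ independent draws with $\varepsilon=\beta/(2n)$, and return their empirical mean and covariance. Outside an event of probability $\beta/2$, we may treat the draws as exact. Condition (2) is affine invariant, so assume that $\bar\theta=0$ and $\Sigma=I_d$.

By Lemma 2.2, with probability at least $1-\beta/4$, all coordinates of all draws are at most $1+\log(4nd/\beta)$ in absolute value. By the same tail bound, truncation at this level changes the first and second moments by $O(n^{-1/2})$. Let $n$ be a sufficiently large polynomial in $d$ and $\log(1/\beta)$. Hoeffding's inequality for the truncated variables then shows that all empirical first and second moments are within $\lambda/(10d)$ of the true ones, except with probability $\beta/4$. This implies (2). ∎

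## B Proof of Theorem 3.1

We bound

$$V_T=\frac1{\operatorname{vol}(\Theta)}\int_\Theta e^{-\lambda F_T(u)}\,du$$

from both sides. The upper bound rests on the following lemma, proved in Appendix B.1.

**Lemma B.1.** *Let $\xi$ have a log-concave density with standard deviation $\tau\le5$ and $|\mathbb E\xi|\le\lambda\tau$. Then $\mathbb Ee^{-\lambda\ell(\xi)}\le2$. If also $\tau\ge1/3$, then $\mathbb Ee^{-\lambda\ell(\xi)}\le e^{-\lambda^2/2}$.*

Adding the term $\ell(b^\top(\cdot-\vartheta))$ to $F$ multiplies $\int_\Theta e^{-\lambda F}$ by $\mathbb Ee^{-\lambda\ell(\xi)}$, where $\xi=b^\top(u-\vartheta)$ and $u\sim\pi_F$. The factor is one if $b=0$. Otherwise $\xi$ is log-concave, because $F$ is convex. Its standard deviation is $\tau=\|b\|_\Sigma$, and (2) gives

$$|\mathbb E\xi|\le\lambda\tau,\qquad\tfrac12\|b\|_S^2\le\tau^2\le2\|b\|_S^2.$$

For a closed epoch, (P1) yields $1/3\le\tau\le5$. For the unfinished epoch, $\tau\le\sqrt2$. Hence

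$$V_T\le2\exp(-\lambda^2N_T/2).\tag{3}$$

For the lower bound, we shrink $\Theta$ towards $\theta$, as in Blum and Kalai (1999) and Hazan et al. (2007). Put $s=d/(d+W_T)$. The set $\theta+s(\Theta-\theta)$ lies in $\Theta$ and has relative volume $s^d$. The loss $\ell$ is 1-Lipschitz, and the vector $b$ of each epoch is the sum of $\kappa_tZ_t$ over its rounds. So, for every $\theta'\in\Theta$,

$$F_T\big(\theta+s(\theta'-\theta)\big)-F_T(\theta)\le s\sum_{t=1}^T\kappa_t|Z_t^\top(\theta'-\theta)|\le sW_T.$$

Since $\lambda\le1$ and $sW_T=d(1-s)\le d\log(1/s)$, we obtain

$$\log V_T\ge-\lambda F_T(\theta)-2d\log(1+W_T/d).$$

Comparing this with (3) proves the theorem. ∎

### B.1 Proof of Lemma B.1

By Lemma 2.2, $\mathbb P(|\xi|\le x)\le2x/\tau$. Therefore

$$\mathbb E|\xi|\ge\int_0^{\tau/2}(1-2x/\tau)\,dx=\tau/4.$$

The function $\log\cosh$ is even, convex and increasing on $[0,\infty)$, and $\log\cosh x\ge x^2/3$ on $[0,1]$. By (1) and Jensen's inequality,

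$$\mathbb E\ell(\xi)\ge-\frac{\lambda\tau}2+\log\cosh\frac\tau{16}\ge-\frac{\lambda\tau}2+\frac{\tau^2}{768}\ge-\frac{\lambda\tau}2+13\lambda\tau^2.$$

Lemma 2.2 also gives $\mathbb P(|\xi|>x\tau)\le e^{2-x}$. Thus $|\xi|/\tau$ is stochastically dominated by $2+E$, where $E$ is standard exponential. With $s=\lambda\tau\le1/2000$,

$$\mathbb E\,\xi^2e^{\lambda|\xi|}\le\tau^2\,\mathbb E(2+E)^2e^{s(2+E)}\le\frac{10e^{2s}}{(1-s)^3}\,\tau^2\le12\tau^2.$$

We now use $e^y\le1+y+\frac12y^2e^{|y|}$ and $|\ell(x)|\le|x|$ to get

$$\mathbb Ee^{-\lambda\ell(\xi)}\le1-\lambda\mathbb E\ell(\xi)+6\lambda^2\tau^2\le1+\lambda^2\Big(\frac\tau2-7\tau^2\Big).$$

The right-hand side is at most 2. For $\tau\ge1/3$, it is at most $1-\lambda^2/2$. ∎

## C Proof of Theorem 3.2

Let $\mathcal F_{t-1}$ be generated by everything that happens before $X_t$ is drawn, including the choice of $\mu_t$, $\psi_t$ and the kernels. Put

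$$u_t=\kappa_t(\theta^*-\theta_t)^\top Z_t,\qquad I_t=\mathbb 1\{\kappa_t<1\},\qquad M_t=(\theta^*-\theta_t)^\top b,$$

where $b$ is taken at the start of round $t$. Closing an epoch only moves the unfinished term into $F$ and replaces it with $\ell(0)=0$. Therefore

$$F_t(\theta^*)-F_{t-1}(\theta^*)=\ell(M_t+u_t)-\ell(M_t),$$

and (1) gives

$$e^{F_t(\theta^*)-F_{t-1}(\theta^*)}=\omega_te^{-u_t/4}+(1-\omega_t)e^{-3u_t/4},\qquad\omega_t=\sigma(M_t/2).$$

The weight $\omega_t$, the value $\mathcal E_t$ and the current matrix $S$ are $\mathcal F_{t-1}$-measurable. Swapping $X_t$ and $Y_t$ changes only the sign of $Z_t$, so $\kappa_t$ is a symmetric function of the pair. We can thus apply Lemma 2.1 conditionally on $\mathcal F_{t-1}$ to both exponentials. It follows that

$$\exp\{F_t(\theta^*)\}\qquad\text{and}\qquad\exp\Big\{F_t(\theta^*)+\frac12\sum_{s\le t}\mathcal E_s-\log2\sum_{s\le t}I_s\Big\}$$

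are nonnegative supermartingales starting at one.

By Ville's maximal inequality, each of them ever exceeds $4/\delta$ with probability at most $\delta/4$. The probability that some call of $\mathcal M$ is inaccurate is at most $\sum_k\delta/(8k^2)\le\delta/4$. We work outside these three events. By (P2), $\sum_{t\le T}I_t\le N_T$. So, for all $T$,

$$F_T(\theta^*)\le\log\frac4\delta,\qquad\frac12\sum_{t\le T}\mathcal E_t\le-F_T(\theta^*)+N_T+\log\frac4\delta.\tag{4}$$

The right-hand side in Theorem 3.1 and $\log(4/\delta)$ are both at most $2L_T$. Theorem 3.1 at $\theta=\theta^*$ and the first inequality in (4) give

$$-F_T(\theta^*)\le2L_T/\lambda,\qquad N_T\le8L_T/\lambda^2.$$

The second inequality in (4) now yields $\sum_{t\le T}\mathcal E_t\le CL_T$. The Hellinger bound follows from $\mathcal E_t\ge\gamma h_t^2$.

It remains to count operations. The function $F$ is stored as $N_T$ pairs of vectors and is evaluated in $O(dN_T)$ operations. Its oscillation on $\Theta$ is at most $W_T$, and $\log(2+W_T)\le L_T$. By Lemma 2.3, the $N_T+1$ calls of $\mathcal M$ cost $\operatorname{poly}(d,L_T,\log R)$ in total. All other steps cost $O(d^2)$ per round. ∎

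## D Proof of Theorem 3.5

All instances have $\Theta=[0,B]^d$, observations in $\{0,1\}$, and $\psi_t(x)=xe_{j_t}$, where $j_t$ runs cyclically through $1,\dots,d$. Hence $w(Z_t)\le B$. We take $\mu_t(\{0\})=1$ and $\mu_t(\{1\})=e^{-a_t}$ for an offset $a_t$, so that

$$p_{t,\theta}(1)=\sigma(\theta_{j_t}-a_t).$$

The kernel stays in place with probability $1-\gamma$ and otherwise draws an independent point from $p_{t,\theta}$. It is reversible and has spectral gap $\gamma$.

We draw $\theta^*$ at random and bound the average error, which suffices. Since $h^2$ is at least half the squared total variation distance,

$$h^2\big(\operatorname{Ber}(\sigma(a)),\operatorname{Ber}(\sigma(a'))\big)\ge c\min\{1,(a-a')^2\}\qquad\text{whenever }|a|\le2.\tag{5}$$

We need a one-dimensional bound, proved in Appendix D.1.

**Lemma D.1.** *Let $v$ be uniform on $[0,A]$, where $A\ge2$. Let the bits $y_i\sim\operatorname{Ber}(\sigma(q_i-v))$, $i\le n$, be drawn in turn, where $q_i$ is a function of the earlier bits. For a function $\widehat v$ of the bits, put $\mathcal R=\mathbb E\min\{1,(\widehat v-v)^2\}$. Then*

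$$\mathcal R\ge1-\frac{2^{n+1}}A\qquad\text{and}\qquad\mathcal R\ge\frac1{64(n+1)}.$$

*If the $q_i$ are constants, then $\mathcal R\ge A/(64(n+A))$.*

**Black-box procedures.** Let $\theta^*$ be uniform on $\Theta$, and set $a_t=\theta^*_{j_t}$. The observations $X_t$ are then fair coins, independent of $\theta^*$.

Fix $t$ and put $j=j_t$. Condition on the other coordinates of $\theta^*$, on all observations, on the coins that decide whether the kernel stays, on the procedure's random seed, and on the uniform variables that generate noise for the other coordinates. The estimate of $\theta_j^*$ on round $t$ is then a function of $n$ bits as in Lemma D.1 with $A=B$. Here $n$ counts the earlier visits to $j$ on which the kernel drew a fresh point, so

$$\mathbb En\le\nu_t:=\gamma(t-1)/d.$$

If $\nu_t\le\frac14\log B$, Markov's inequality gives $n\le\log_2(B/4)$ with probability at least $1/2$. By (5) and the first bound of the lemma, $\mathbb Eh_t^2\ge c$ on these rounds. On every round, the second bound and Jensen's inequality give $\mathbb Eh_t^2\ge c/(1+\nu_t)$. Summing each estimate over $t$ and averaging the two results, we get

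$$\mathbb E\sum_{t\le T}h_t^2\ge c\Big(\min\Big\{T,\frac d\gamma\log B\Big\}+\frac d\gamma\log\Big(1+\frac{\gamma T}d\Big)\Big).\tag{6}$$

This implies the claim, because $B(1+\gamma T/d)\ge1+\gamma BT/d$.

**Non-adaptive procedures.** In the same instance and under the same conditioning, the $q_i$ are constants. The last bound of the lemma and Jensen's inequality give $\mathbb Eh_t^2\ge cB/(B+\gamma T/d)$. The sum over $t$ is at least $c\min\{T,dB/\gamma\}$.

**Informed procedures.** Such a procedure can simulate the noise itself, so only the offsets and the observations matter. We obtain the two terms of (6), with $\gamma=1$, from two separate instances. The larger term is at least half of their sum.

First, let $\theta^*$ be uniform on $[0,2]^d$ and let $a_t=0$. Apply Lemma D.1 with $A=2$ to the bits $1-X_s$ from the earlier visits to $j_t$. Together with (5), it gives $\mathbb Eh_t^2\ge c/(1+(t-1)/d)$. The total is at least $cd\log(1+T/d)$.

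Second, let $\theta^*$ be uniform on $\Theta$, and number the visits to coordinate $j$ by $i=0,1,\dots$. On visit $i$, let the offset be the midpoint $q_i$ of the dyadic subinterval of $[0,B]$ of length $B2^{-i}$ that contains $\theta_j^*$. The difference $U_i=\theta_j^*-q_i$ is uniform on a centered interval of length $B2^{-i}$, and it is independent of $q_0,\dots,q_i$. The observation on this visit differs from $\mathbb 1\{U_i>0\}$ with probability

$$\mathbb E\sigma(-|U_i|)\le2^{i+1}/B.$$

Let $\widetilde v$ be the estimate of $\theta_j^*$ that the procedure would output on visit $i$ if the earlier observations of coordinate $j$ were replaced by these indicators. It differs from the actual estimate with probability at most $\sum_{i'<i}2^{i'+1}/B\le2^{i+1}/B$. The earlier indicators are functions of $q_0,\dots,q_i$, so $\widetilde v-q_i$ is independent of $U_i$. Therefore

$$\mathbb P\big(|U_i|\ge1,\ (\widetilde v-q_i)U_i\le0\big)\ge\frac12-\frac{2^i}B.$$

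If $2^i\le B/16$, the corresponding event for the actual estimate has probability at least $1/2-3/16$. On that event, the estimated and true laws are at total variation distance at least $\sigma(1)-1/2$. Each coordinate has at least $\frac15\log_2B$ indices $i$ with $2^i\le B/16$. The total error is thus at least $c\min\{T,d\log B\}$. ∎

### D.1 Proof of Lemma D.1

The estimate takes at most $2^n$ values. The points within distance one of these values form a set of length at most $2^{n+1}$, which gives the first bound.

For the other two, let $P_v$ be the law of the bits and $\mathcal R(v)$ the risk at $v$. Fix $s\in(0,1]$. Any number is at distance at least $s/2$ from $v$ or from $v+s$, so

$$\mathcal R(v)+\mathcal R(v+s)\ge\frac{s^2}4\big(1-\operatorname{TV}(P_v,P_{v+s})\big).$$

Let $D$ be the average of $\operatorname{KL}(P_v,P_{v+s})$ over $v\in[0,A-s]$. We integrate over this interval and use $A-s\ge A/2$ together with Pinsker's and Jensen's inequalities:

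$$\mathcal R\ge\frac{s^2}{16}\Big(1-\sqrt{D/2}\Big).$$

In particular, $\mathcal R\ge s^2/64$ whenever $D\le1$.

For a single bit, Taylor's formula gives

$$\operatorname{KL}\big(\operatorname{Ber}(\sigma(a)),\operatorname{Ber}(\sigma(a-s))\big)=\int_0^s(s-y)\,\sigma'(a-y)\,dy.$$

This expression is at most $s^2/8$, and its integral over $a\in\mathbb R$ equals $s^2/2$. The chain rule yields $D\le ns^2/8$, and the choice $s^2=1/(n+1)$ proves the second bound. If the $q_i$ are constants, we can integrate each of the $n$ terms over $v$ separately. This yields $D\le ns^2/A$, and the choice $s^2=A/(n+A)$ proves the last bound. ∎
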